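\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{S.\arabic{applemma}}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\ind}{\mathbf{1}}

\title{A three-eighths law for the Bruceton design\\ with randomised adaptive steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bruceton design for sensitivity testing needs a step size suited to an unknown response curve. A natural remedy is to enlarge the step by a fixed factor after two equal responses, up to a cap, and to shrink it by a fixed factor after a reversal. We determine how far the root-$n$ likelihood theory of Christensen, Stoltenberg and Hjort extends to these designs, for logistic and probit regression and with each step perturbed by an arbitrarily small uniform relative error. When the two factors are equal, as in doubling and halving, the design is a null recurrent Markov chain of index $3/4$. The information about the slope, divided by $n^{3/4}$, has a Mittag-Leffler limit, and in the local minimax sense no estimator of the slope converges faster than $n^{-3/8}$. Maximum likelihood attains this rate, with a non-normal limit of infinite variance, while estimating the median as precisely as if every trial had been made there. Equal factors form a sharp boundary. If the enlarging factor is the greater, root-$n$ normality holds. If it is the smaller, no estimator of the slope is consistent throughout an open set of parameters.
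\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Adaptive design, local asymptotic mixed normality, minimax lower bound, null recurrence, sensitivity testing.}

\section{Introduction}
Let binary outcomes $Y_1,\dots,Y_n$ be observed at stimuli $X_1,\dots,X_n$, each stimulus being chosen in the light of the earlier trials. We assume that
\begin{equation}\label{eq:model}
\prob(Y_i=1\mid X_i,\text{ earlier trials})=F(X_i)=H(\alpha+\beta X_i),
\end{equation}
where $H$ is the logistic or the standard normal distribution function and $\theta=(\alpha,\beta)^\top$ is unknown, with $\beta>0$. In a sensitivity test, $Y_i$ records whether a specimen reacts to a shock of strength $X_i$. The median $m=-\alpha/\beta$ is used to rank materials, whereas a safety margin also requires the slope $\beta$.

\citet{csh} give a likelihood theory for such experiments, built on summable differentiability in quadratic mean (S-DQM). Put $Z_i=(1,X_i)^\top$, $\omega=(H')^2/\{H(1-H)\}$ and
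\[
J_n=\frac1n\sum_{i=1}^n Z_iZ_i^\top\,\omega(\theta^\top Z_i).
\]
Their Theorem~2.1 assumes S-DQM, uniformly bounded fourth moments of the scores, a concave log-likelihood, and convergence in probability of $J_n$ to an invertible matrix $J$. It concludes that the maximum likelihood estimator satisfies $\sqrt n(\widehat\theta_n-\theta)\to_d \mathrm N(0,J^{-1})$. In the model~\eqref{eq:model} the first three assumptions hold for every design, so the reach of the theorem is decided by $J_n$.

Their first example is the Bruceton design of \citet{dixon}, which moves down by a fixed step after a response and up by the same step otherwise. They go on to ask what an adaptive step size would do, and consider a deterministic decreasing one. Here we let the responses set the step. Fix a starting stimulus $X_1$, a largest step $d_1=d>0$, and factors $\lambda_+,\lambda_->1$. Let
\begin{equation}\label{eq:design}
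X_{i+1}=X_i+(1-2Y_i)\,U_i\,d_i,\qquad
d_{i+1}=\begin{cases}\min(\lambda_+d_i,\,d)&\text{if }Y_{i+1}=Y_i,\\ d_i/\lambda_-&\text{if }Y_{i+1}\ne Y_i.\end{cases}
\end{equation}
Each noise variable $U_i$ is drawn independently of the past, uniformly on $[1-\eps,1+\eps]$, where $\eps\in(0,1)$ is fixed but may be as small as desired. We call the design \emph{balanced} if $\lambda_+=\lambda_-$. Doubling and halving is the obvious example.

We prove that a balanced design collects information about the slope at the rate $n^{3/4}$, with a coefficient that stays random in the limit. The optimal rate for the slope is therefore $n^{-3/8}$, whatever the values of $d$, $\eps$ and the common factor. The matrix $J_n$ does converge, but its limit is singular. Thus the design meets every assumption of the theorem above except invertibility, and no change of estimator can restore the root-$n$ rate.

Step rules of this kind have a long history. \citet{kesten} shrinks the step at reversals, \citet{pest} use halving and doubling in psychophysical testing, and \citet{jayant} uses multipliers determined by the last two signs in delta modulation. The closest analysis is that of \citet{plakhov}, who study the step rule in~\eqref{eq:design} for stochastic approximation with additive noise. For atomless noise with median zero, and under regularity conditions, they prove that the iterates converge if $\lambda_+<\lambda_-$ and diverge if $\lambda_+>\lambda_-$. They treat neither the balanced case nor inference about the response curve.

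On the statistical side, the stability condition of \citet{laiwei}, and its directional weakening by \citet{shen}, allow different rates in different directions. They still require the relevant information to be asymptotically deterministic, which our slope information is not. Mittag-Leffler limits and mixed normality are classical for null recurrent Markov models whose return times have regularly varying tails \citep{darling,hjl,hl}. The main work here is to prove regular variation for the design~\eqref{eq:design} and to find its index. This is done in Section~\ref{sec:regen}. Section~\ref{sec:lik} derives the limit law of the maximum likelihood estimator and the matching lower bound. Section~\ref{sec:unbalanced} settles the unbalanced designs.

\section{Regeneration of the design}\label{sec:regen}
In this section $F$ may be any strictly increasing Lipschitz distribution function on $\reals$ that is differentiable at its median $m$, with $\kappa=2F'(m)>0$. The letters $c$ and $C$ denote positive constants, which may depend on $F$ and on the design and may change from line to line.

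\subsection{The design as a Markov chain}
Write $\lambda_+=\lambda^{1-b}$ and $\lambda_-=\lambda^{1+b}$, with $\lambda>1$ and $|b|<1$. Balance means $b=0$. Define the \emph{position} $x_i=X_i-m$, the \emph{direction} $\xi_i=1-2Y_i$, and the \emph{level} $K_i$ by $d_i=\delta_{K_i}$, where $\delta_k=d\lambda^{-k}$. Then
\[
x_{i+1}=x_i+\xi_iU_i\delta_{K_i},\qquad K_{i+1}=\max(0,\,K_i-\xi_i\xi_{i+1}+b).
\]
At position $x$, the direction $\xi\in\{-1,1\}$ has probability
\[
p_\xi(x)=\half\{1-\xi\mu(x)\},\qquad\text{where }\mu(x)=2F(m+x)-1.
\]
Note that $c(x^2\wedge1)\le\mu(x)^2\le C(x^2\wedge1)$. The triples $M_i=(x_i,\xi_i,K_i)$ form a homogeneous Markov chain, whose transition operator we denote by $P$. Let $\mathcal C_L$ be the set of states $(x,\xi,k)$ with $|x|\le L$ and $k\le L$.

\begin{lemma}\label{lem:access}
For each $L$, each compact interval $\mathcal I$ and each $\eta\in\{-1,1\}$, there are $n_0$ and $c>0$ such that
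\[
\prob(x_{n_0}\in A,\ \xi_{n_0}=\eta,\ K_{n_0}=0\mid M_1=z)\ge c\,\mathrm{Leb}(A)
\]
for all $z\in\mathcal C_L$ and all Borel sets $A\subseteq\mathcal I$.
\end{lemma}
\begin{proof}
Prescribe that the next $N$ directions equal $-\eta$ and the following $N$ equal $\eta$. The levels are then deterministic, and each repeated direction lowers the level by $1-b$ until it is zero. Hence there is an $N_0$, independent of $N$ and $z$, such that for $N>N_0$ the final level is zero and at least $N-N_0$ steps in each direction are taken from level zero.

As a function of the noise variables, the final position is therefore a term bounded by $L+4dN_0$ plus an independent sum of $N-N_0$ differences $d(U-U')$. For large $N$, the density of this sum is bounded below on any compact interval chosen in advance. Given the noise variables, the prescribed directions have probability bounded below, because all the positions stay in a bounded set.
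\end{proof}

Put $\mathcal I_0=[-\eps d/2,\eps d/2]$. We say that trial $i+1$ \emph{starts a cycle} if
\[
x_i\in\mathcal I_0,\qquad \xi_i=1,\qquad K_i=0,\qquad x_{i+1}\in d+\mathcal I_0.
\]
Given this event and $M_1,\dots,M_i$, the position $x_{i+1}$ is uniform on $d+\mathcal I_0$. So $M_{i+1}$ has a fixed law $\nu$, and successive cycles are independent and identically distributed. Let $\tau$ be the length of a cycle, and put
\[
\pi(g)=\E_\nu\sum_{i=1}^{\tau}g(M_i).
\]
When $\tau$ is finite, $M_{\tau+1}$ has the same law as $M_1$, so that $\pi P=\pi$. Whether trial $i$ belongs to a given cycle is settled before $\xi_i$ is drawn. Under $\pi$, the direction given the position therefore still has law $p_\xi(x)$.

\begin{lemma}\label{lem:drift}
Let $b\le0$. From any initial state a cycle starts almost surely, $\tau$ is almost surely finite, and
\[
\pi\bigl(|b|+\mu(x)^2+(1+k)^{-3/2}\bigr)<\infty.
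\]
Moreover, $\max_{i\le n}|x_i|=O_p(\log n)$.
\end{lemma}
\begin{proof}Deferred to the Appendix.\end{proof}

Let $N_n$ count the cycles completed in $n$ trials. For $b\le0$, the strong law applied to sums over cycles gives
\begin{equation}\label{eq:ratio}
\frac1{N_n}\sum_{i=1}^ng(M_i)\to\pi(g)\quad\text{almost surely, whenever }\pi(|g|)<\infty.
\end{equation}

\subsection{The length of a cycle}
If $b<0$, Lemma~\ref{lem:drift} shows that $\E\tau=\pi(1)$ is finite. In the balanced case the invariant measure instead has a non-integrable pole at the median.

\begin{theorem}\label{thm:cycle}
Let $b=0$. There is a constant $\phi\in(0,\infty)$ such that the position marginal of $\pi$ has a density $\rho$ with $\rho(x)\sim\phi/(\kappa x)^2$ as $x\to0$, and such that, as $s\downarrow0$,
\begin{equation}\label{eq:laplace}
1-\E e^{-s\tau}\sim C_\tau s^{3/4},\qquad\text{where }
C_\tau=\frac\phi\kappa\int_\reals\bigl(\sqrt{w^4+2}-w^2\bigr)\,\dd w.
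\end{equation}
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

The exponent has a simple informal explanation. At high levels the position is almost frozen, at $x$ say, and the level moves like a random walk with drift $-\mu(x)^2$. For a cycle to last $n$ trials, the level must climb to order $n^{1/2}$, which has probability of order $n^{-1/2}$. The drift must also be $O(n^{-1/2})$, so the position must freeze within $O(n^{-1/4})$ of the median. If the freezing point has a positive density there, this costs a further factor $n^{-1/4}$.

The difficulty is to justify the last sentence, since the position and the level drive each other. We study the occupation density through an operator that runs the design backwards, much like the reverse Bruceton design mentioned by \citet[Section~3.1]{csh}. One family of supersolutions bounds this density and shows that it is H\"older continuous in the position, with a constant growing only polynomially in the level. As the steps shrink geometrically, the error made by freezing the position is then summable.

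Let $\mathcal S$ be the stable subordinator with $\E e^{-s\mathcal S(t)}=\exp(-ts^{3/4})$, and let
\[
W=\inf\{t:\mathcal S(t)>1\}\overset{d}{=}\mathcal S(1)^{-3/4}.
\]
This strictly positive variable has the Mittag-Leffler law of index $3/4$. By~\eqref{eq:laplace}, the cycle lengths $\tau_1,\tau_2,\dots$ satisfy
\begin{equation}\label{eq:stable}
\frac1n\sum_{j\le tn^{3/4}}\tau_j\to_d\mathcal S(C_\tau t)\ \text{ as processes in }t,\qquad\text{and hence}\qquad \frac{N_n}{n^{3/4}}\to_d\frac W{C_\tau}.
\end{equation}
Together with~\eqref{eq:ratio}, this shows that only $O_p(n^{3/4})$ of the first $n$ stimuli fall outside any fixed neighbourhood of the median.

\section{Likelihood theory for the balanced design}\label{sec:lik}
We return to the logistic and probit models. For both links, $\log H$ is strictly concave with bounded second and third derivatives, and the functions $\omega(t)$ and $t^2\omega(t)$ are bounded and Lipschitz. Also $-(\log H)''(0)=\omega(0)$. We call this number $\omega_0$, so that $\kappa^2=\beta^2\omega_0$.

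The summands of $J_n$ are bounded continuous functions of $X_i$. For a balanced design, the last observation of Section~\ref{sec:regen} therefore gives
\[
J_n\to_p\omega_0\begin{pmatrix}1&m\\ m&m^2\end{pmatrix},
\]
a matrix of rank one. Two different normalisations are needed.

\subsection{Local asymptotic mixed normality}
For $h=(h_1,h_2)^\top$, let $\theta_n(h)$ be the parameter whose linear predictor at the stimulus $m+x$ is
\[
\beta x+h_1n^{-1/2}+h_2n^{-3/8}x,
\]
and let $A_n(h)$ be the log-likelihood ratio of $\theta_n(h)$ to $\theta$. Trial $i$ contributes $\log H(-\xi_it)$ to the log-likelihood when its linear predictor is $t$. Write $\dot\ell_i$ and $\ddot\ell_i$ for the first two derivatives of this function at $t=\beta x_i$, and put
\[
S_{n,1}=n^{-1/2}\sum_{i=1}^n\dot\ell_i,\qquad
S_{n,2}=n^{-3/8}\sum_{i=1}^nx_i\dot\ell_i,\qquad
I_n=n^{-3/4}\sum_{i=1}^nx_i^2\omega(\beta x_i).
\]
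The constant $\sigma^2=\pi(x^2\omega(\beta x))/C_\tau$ is positive, and it is finite by Lemma~\ref{lem:drift}. Below, $\zeta_1$ and $\zeta_2$ are standard normal, and $\zeta_1,\zeta_2,W$ are independent.

\begin{proposition}\label{prop:lamn}
In the model~\eqref{eq:model} with a balanced design~\eqref{eq:design},
\[
A_n(h)=h_1S_{n,1}+h_2S_{n,2}-\half(\omega_0h_1^2+I_nh_2^2)+o_p(1)
\]
uniformly over bounded sets of $h$, and
\[
(S_{n,1},\,S_{n,2},\,I_n)\to_d\bigl(\sqrt{\omega_0}\,\zeta_1,\ \sigma\sqrt W\zeta_2,\ \sigma^2W\bigr).
\]
Furthermore, $\sum_{i\le n}|x_i|=o_p(n^{7/8})$ and $\sum_{i\le n}|x_i|^3=O_p(n^{3/4}\log^3n)$.
\end{proposition}
\begin{proof}Deferred to the Appendix.\end{proof}

\subsection{The maximum likelihood estimator}
Let $\widehat m_n=-\widehat\alpha_n/\widehat\beta_n$, and let $\widehat J_n$ be $J_n$ evaluated at $\widehat\theta_n$.

\begin{theorem}\label{thm:mle}
In the model~\eqref{eq:model} with a balanced design~\eqref{eq:design}, $\widehat\theta_n$ exists with probability tending to one, and
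\[
\bigl(n^{1/2}(\widehat m_n-m),\ n^{3/8}(\widehat\beta_n-\beta)\bigr)\to_d\Bigl(\frac{\zeta_1}{2F'(m)},\ \frac{\zeta_2}{\sigma\sqrt W}\Bigr).
\]
For every fixed non-zero $z\in\reals^2$, the ratio $\sqrt n\,z^\top(\widehat\theta_n-\theta)/(z^\top\widehat J_n^{-1}z)^{1/2}$ is asymptotically standard normal.
\end{theorem}
\begin{proof}
The function $A_n$ is concave, and $I_n$ is bounded away from zero in probability. As in \citet{hjort}, compare $A_n$ at the maximiser of its quadratic approximation with its values on a small circle around that point. With probability tending to one the central value is the larger, so $A_n$ has a maximiser $\widehat h_n$, and
\begin{equation}\label{eq:hhat}
\widehat h_n=(S_{n,1}/\omega_0,\ S_{n,2}/I_n)^\top+o_p(1).
\end{equation}
The first claim follows, since $n^{3/8}(\widehat\beta_n-\beta)=\widehat h_{n,2}$ and $n^{1/2}(\widehat m_n-m)=-\widehat h_{n,1}/\widehat\beta_n$.

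In the coordinates $h$, the matrix $n\widehat J_n$ becomes $\sum_iv_iv_i^\top\omega(\beta x_i+v_i^\top\widehat h_n)$, where $v_i=(n^{-1/2},n^{-3/8}x_i)^\top$. Since $\omega$ is bounded and Lipschitz, the last two bounds of Proposition~\ref{prop:lamn} show that this matrix is $\mathrm{diag}(\omega_0,I_n)+o_p(1)$. Finally,
\[
z^\top(\widehat\theta_n-\theta)=z_1n^{-1/2}\widehat h_{n,1}+(z_2-mz_1)n^{-3/8}\widehat h_{n,2}.
\]
The ratio therefore tends in law to $\pm\zeta_1$ if $z_2=mz_1$, and to $\pm\zeta_2$ otherwise.
\end{proof}

The limiting variance $1/\{4F'(m)^2\}$ for the median is what one would get by knowing the slope and making every trial at $m$. The design achieves it for every choice of its constants. The price is paid by every other quantile $m+H^{-1}(q)/\beta$, which inherits the rate of the slope. The limit law for the slope has infinite variance, because $\E W^{-1}=\E\,\mathcal S(1)^{3/4}=\infty$. Even so, taking $z=(1,\,m+H^{-1}(q)/\beta)^\top$ shows that Fieller's interval for each quantile keeps its nominal asymptotic coverage at every fixed $\theta$.

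\subsection{A lower bound for all estimators}
Write $\prob_{n,u}$ and $\E_{n,u}$ for probability and expectation when the median is $m$ and the slope is $\beta_{n,u}=\beta+un^{-3/8}$. Since the median is held fixed, the next bound applies even to estimators that know it.

\begin{theorem}\label{thm:lower}
Consider the model~\eqref{eq:model} with a balanced design~\eqref{eq:design}. Let $w$ be non-decreasing and right-continuous on $[0,\infty)$, with $w(0)=0$. Every sequence of estimators $\widetilde\beta_n$ satisfies
\[
\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{|u|\le B}\E_{n,u}\,w\bigl(n^{3/8}|\widetilde\beta_n-\beta_{n,u}|\bigr)\ \ge\ \E\,w\Bigl(\frac{|\zeta_2|}{\sigma\sqrt W}\Bigr).
\]
For bounded continuous $w$, the maximum likelihood estimator attains equality. For $w(t)=t^2$, the right hand side is infinite.
\end{theorem}
Bounds of this form belong to the general theory of mixed normal experiments; see \citet{jeganathan}. We give a direct proof by the testing argument of \citet{czz}.
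\begin{proof}
Put $\widetilde u_n=n^{3/8}(\widetilde\beta_n-\beta)$. For $t>0$,
\[
\prob_{n,u}(\widetilde u_n\ge u+t)+\prob_{n,u+2t}(\widetilde u_n<u+t)\ge\E_{n,0}\min\{e^{A_n(0,u)},e^{A_n(0,u+2t)}\}.
\]
Given $W$, the limits of the two likelihood ratios are those of normal laws with variance $1/(\sigma^2W)$ and means $2t$ apart. By Fatou's lemma, the lower limit of the right hand side is thus at least $p(t)=\prob(|\zeta_2|\ge t\sigma\sqrt W)$. Integrating over $u\in[-B,B-2t]$ gives
\[
\liminf_{n\to\infty}\frac1{2B}\int_{-B}^B\prob_{n,u}(|\widetilde u_n-u|\ge t)\,\dd u\ge(1-t/B)_+\,p(t).
\]
Now integrate with respect to $\dd w(t)$, use Fatou's lemma again, and let $B\to\infty$. This proves the inequality.

For attainment, let $u_n\to u$. By Proposition~\ref{prop:lamn}, $\prob_{n,u_n}$ is contiguous to $\prob_{n,0}$. Le~Cam's third lemma \citep[Theorem~6.6]{vdv} and~\eqref{eq:hhat} show that $\widehat h_{n,2}-u_n\to_d\zeta_2/(\sigma\sqrt W)$ under $\prob_{n,u_n}$. For bounded continuous $w$, the risk therefore converges uniformly on $|u|\le B$.
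\end{proof}

\section{Unbalanced designs}\label{sec:unbalanced}
Any departure from balance changes the answer.

\begin{theorem}\label{thm:unbalanced}
Consider the model~\eqref{eq:model} with the design~\eqref{eq:design}.
\begin{enumerate}
\item[\rm(i)] If $\lambda_+>\lambda_-$, then $J_n$ converges almost surely to a non-random invertible matrix $J$, and $\sqrt n(\widehat\theta_n-\theta)\to_d\mathrm N(0,J^{-1})$.
\item[\rm(ii)] If $\lambda_+<\lambda_-$, then no sequence of estimators of $\beta$ is consistent at every point of a non-empty open subset of $\reals\times(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i) we have $b<0$, so $\pi(1)<\infty$. By~\eqref{eq:ratio}, $J_n\to J=\pi(ZZ^\top\omega(\beta x))/\pi(1)$. This matrix is invertible because the position marginal of $\pi=\pi P$ has a density.

It remains to check the other assumptions of \citet[Theorem~2.1]{csh}. Concavity and the fourth moment bound are verified for arbitrary designs in their Section~2.3. S-DQM asks that the expected squared remainders in the first order expansions of $H(\pm\theta^\top Z_i)^{1/2}$, at the increment $h/\sqrt n$, sum to $o(1)$. Since $(\sqrt H)''$ decays exponentially in both tails, the second derivatives in the parameter are bounded near $\theta$, uniformly in the stimulus. Each squared remainder is thus $O(n^{-2})$, as required.

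Part (ii) is proved in the Appendix.
\end{proof}

Part (ii) rests on the mechanism found by \citet{plakhov}: the steps can shrink so fast that the design gets stuck. Within the family~\eqref{eq:design}, the root-$n$ conclusion of \citet{csh} therefore holds at every parameter if and only if $\lambda_+>\lambda_-$.

Two matters are left open. We have no closed form for $\phi$ or $\sigma$, although Theorem~\ref{thm:mle} shows that inference does not need one. Also, our proofs use $\eps>0$ to obtain regeneration and densities, and we do not claim the same exponents for the noiseless design.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Appendix}
One calculation is used repeatedly. Fix a position $x$ and a direction $\eta$, write $\mu=\mu(x)$, and draw $\xi$ with probabilities $p_\xi(x)$. Then
\begin{equation}\label{eq:T}
T=\xi\eta-(\xi-\eta)\mu\qquad\text{satisfies}\qquad |T|\le3,\quad \E T=\mu^2,\quad \E T^2\ge\tfrac18.
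\end{equation}
Indeed, $T=1$ with probability $(1-\eta\mu)/2$, and $T=2\eta\mu-1$ otherwise. For the second moment, use the first value if $\eta\mu\le3/4$ and the second value if $\eta\mu>3/4$.

\subsection*{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
We use drift functions in the manner of \citet{lamperti} and \citet{meyn}. Let $V(x,\xi,k)=k+\xi\mu(x)+4$, whose increments are at most $4$ in absolute value. If the position did not move and the level were not truncated at zero, the increment would be $b-T$, with $\eta$ the current direction. The position moves by at most $2\delta_k$, and truncation occurs only if $k<2$. Both effects change the first two moments by $O(\delta_k)$. For every $b$, then,
\begin{equation}\label{eq:driftV}
PV-V=b-\mu(x)^2+O(\delta_k).
\end{equation}
For $b\le0$, \eqref{eq:T} also shows that the increment $\Delta$ has second moment at least $1/8-O(\delta_k)$. Taylor's formula gives
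\[
\sqrt{V+\Delta}\le\sqrt V+\frac{\Delta}{2\sqrt V}-\frac{\Delta^2}{8(V+4)^{3/2}}.
\]
With $V_1=V+\sqrt V$ and $g=|b|+\mu(x)^2+(1+k)^{-3/2}$, it follows that $PV_1-V_1\le-cg+C\delta_k$.

Next let $\psi=|x+\xi\delta_k|$, whose increments are $O(\delta_k)$. For large positive $x_i$ the increment is $\xi_i(U_i-1)\delta_{K_i}+\xi_{i+1}\delta_{K_{i+1}}$. Here $\xi_{i+1}=-1$ with probability close to one, and $\delta_{K_{i+1}}/\delta_{K_i}\in[\lambda^{-2},\lambda^2]$. Negative positions are handled in the same way, so $P\psi-\psi\le-c\delta_k$ for all large $|x|$. Let $V_2$ be $V_1$ plus a large multiple of $\psi$. Since $\delta_k=o(k^{-3/2})$, there is an $L$ such that
\[
PV_2-V_2\le-cg+C\ind_{\mathcal C_L}.
\]
Start from $\nu$ or from a fixed state, and let $\tau+1$ be the next trial that starts a cycle. Optional stopping gives
\[
\E V_2(M_{(\tau\wedge n)+1})+c\,\E\sum_{i\le\tau\wedge n}g(M_i)\le\E V_2(M_1)+C\,\E\sum_{i\le\tau}\ind_{\mathcal C_L}(M_i).
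\]
By Lemma~\ref{lem:access}, each visit to $\mathcal C_L$ is followed within a fixed number of trials by the start of a cycle, with probability bounded below. The right hand side is therefore finite, and so is $\E\sum_{i\le\tau}g(M_i)$. On $\{\tau=\infty\}$ this forces $K_i\to\infty$, and hence $V_2(M_i)\to\infty$. Fatou's lemma shows that this event has probability zero.

Finally, for small $t>0$ the bounds on the increments of $\psi$ give $Pe^{t\psi}\le e^{t\psi}$ for large $|x|$, and $Pe^{t\psi}\le C$ elsewhere. Thus $\E e^{t\psi(M_i)}\le Ci$, and a union bound gives $\max_{i\le n}|x_i|=O_p(\log n)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cycle}}
Now $b=0$, so the levels are integers. For $0\le s\le1$ put
\[
\pi_s(g)=\E_\nu\sum_{i=1}^\tau e^{-s(i-1)}g(M_i),\qquad\text{so that}\qquad 1-\E e^{-s\tau}=(1-e^{-s})\pi_s(1)\quad(s>0).
\]
All constants below are independent of $s$. A state $(y,\eta,l)$ with $l\ge2$ cannot start a cycle, and it is entered from level $l+\xi\eta$, where $\xi$ is the preceding direction. Let $f_{\xi,k}$ be the density of $\xi U\delta_k$. For $l\ge2$ we thus have $\pi_s(\dd y,\eta,l)=p_\eta(y)G_s(y,\eta,l)\,\dd y$, where
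\begin{equation}\label{eq:G}
G_s(y,\eta,l)=e^{-s}\sum_{\xi=\pm1}\int f_{\xi,l+\xi\eta}(y-x)\,\pi_s(\dd x,\xi,l+\xi\eta).
\end{equation}
Each level has finite $\pi$-measure by Lemma~\ref{lem:drift}, so $G_0$ is bounded on each level. Also $G_s\uparrow G_0$ pointwise as $s\downarrow0$. For $l\ge3$, equation~\eqref{eq:G} reads $G_s=e^{-s}RG_s$, where
\begin{equation}\label{eq:R}
Rh(y,\eta,l)=\sum_{\xi=\pm1}\E\bigl\{p_\xi(y')\,h(y',\xi,l+\xi\eta)\bigr\},\qquad y'=y-\xi U\delta_{l+\xi\eta}.
\end{equation}
The convolution of a bounded function with a uniform density is Lipschitz. Hence $G_s$ is Lipschitz in $y$ on each level $l\ge3$, with a constant depending on $l$. The next two lemmas control the dependence on $l$. Define
\[
\Lambda_a(y,\eta,l)=l_*^{\,a}\exp\{-\mu(y)^2\,l_*/36\},\qquad l_*=l-\eta\mu(y).
\]
The function $\log\Lambda_a$ is Lipschitz in $y$ with constant $O(l)$.

\begin{applemma}\label{lem:super}
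For $0<a\le1/1000$ there is a $c>0$ such that $R\Lambda_a\le(1-cl^{-2})\Lambda_a$ for all sufficiently large $l$, uniformly in $y$ and $\eta$.
\end{applemma}
\begin{proof}
First replace $y'$ by $y$ in~\eqref{eq:R}. The new value of $l_*$ is then $l_*+T$, with $T$ as in~\eqref{eq:T}. So $R\Lambda_a/\Lambda_a$ becomes $\E e^u$, where $u=a\log(1+T/l_*)-\mu^2T/36$. For large $l$ we have $|u|\le1$, whence $e^u\le1+u+u^2$. By~\eqref{eq:T},
\[
\E u\le\frac{a\mu^2}{l_*}-\frac a{16\,l_*^2}-\frac{\mu^4}{36}+O(l^{-3}),\qquad
u^2\le\frac{18a^2}{l_*^2}+\frac{\mu^4}{72}+O(l^{-3}).
\]
Since $a\mu^2/l_*\le\mu^4/72+18a^2/l_*^2$, we obtain
\[
\E e^u\le1-(a/16-36a^2)\,l_*^{-2}+O(l^{-3}),
\]
and $a/16>36a^2$. Restoring $y'$ changes the ratio by $O(l\delta_l)=O(l^{-3})$.
\end{proof}

\begin{applemma}\label{lem:holder}
Let $a=1/2000$. For all $l\ge3$ and all $y$, $\Delta$ and $\eta$,
\[
G_s(y,\eta,l)\le C\Lambda_a(y,\eta,l),\qquad |G_s(y+\Delta,\eta,l)-G_s(y,\eta,l)|\le C\,l\,|\Delta|^{a/3}.
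\]
\end{applemma}
\begin{proof}
Choose $l_0\ge3$ so that Lemma~\ref{lem:super} holds for both $a$ and $2a$ when $l>l_0$. On any fixed level, $\Lambda_a$ and $\Lambda_{2a}$ are bounded away from zero. Both claims are therefore clear for $l\le l_0$.

Let $G^{(n)}$ be the part of $G_0$ that comes from the first $n$ trials of the cycle. Then $G^{(1)}=0$, $G^{(n+1)}=RG^{(n)}$ for $l\ge3$, and $G^{(n)}\uparrow G_0$. Take $C$ with $G_0\le C\Lambda_a$ on level $l_0$. Induction on $n$ gives $G^{(n)}\le C\Lambda_a$ for all $l\ge l_0$, which proves the first claim.

For the second, let $L>l_0$ be an integer, let $|\Delta|\le L^{-3}$, and put
\[
D(y,\eta,l)=|G_s(y+\Delta,\eta,l)-G_s(y,\eta,l)|.
\]
On levels $l\le L$, a shift of $y$ by $\Delta$ or by $O(\delta_l)$ changes $\Lambda_a$ by a bounded factor. So does a change of direction or a move to a neighbouring level. Subtracting the equations $G_s=e^{-s}RG_s$ at $y+\Delta$ and at $y$, and using the first claim, we get
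\[
D\le RD+C|\Delta|\Lambda_{2a}\qquad(l_0<l<L).
\]
Let $\bar D<\infty$ be the supremum of $D/\Lambda_{2a}$ over all states with $l_0\le l\le L$. This ratio is at most $C|\Delta|$ on level $l_0$, by the Lipschitz property. It is at most $CL^{-a}$ on level $L$, by the first claim. In between it is at most $(1-cL^{-2})\bar D+C|\Delta|$, by Lemma~\ref{lem:super}. Therefore
\[
\bar D\le C(L^{-a}+L^2|\Delta|)\le CL^{-a}.
\]
Thus $D\le Cl^{2a}L^{-a}$ for $l_0\le l\le L$. The same bound holds for $l>L$, since $D\le Cl^a$. For small $\Delta\ne0$, take $L=\lfloor|\Delta|^{-1/3}\rfloor$. For the remaining $\Delta$, the bound $D\le Cl^a$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
\emph{Step 1: freezing the position.} Put $q_s(y,\eta,l)=p_\eta(y)G_s(y,\eta,l)$ for $l\ge3$, and $q_s=0$ for all integers $l\le2$. Let $\bar q_s(y)=\sum_{\eta,l}q_s(y,\eta,l)$, and define
\[
r_s(y,\eta,l)=q_s(y,\eta,l)-e^{-s}p_\eta(y)\sum_{\xi}q_s(y,\xi,l+\xi\eta).
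\]
This vanishes for $l\le1$ and is bounded for $l=2,3$. For $l\ge4$ it is the error caused by replacing $y'$ with $y$ in~\eqref{eq:R}. Lemma~\ref{lem:holder} therefore gives
\begin{equation}\label{eq:res}
|r_s(y,\eta,l)|\le Ce^{-cl}\qquad(l\ge2).
\end{equation}
By the same lemma and the convergence $G_s\uparrow G_0$, we also have $r_s(y,\eta,l)\to r_0(0,\eta,l)$ as $(s,y)\to(0,0)$. Consequently the functions
\[
\phi_s(y)=\sum_{\eta,l}\{l+\eta\mu(y)\}\,r_s(y,\eta,l)
\]
are uniformly bounded, and $\phi_s(y)\to\phi:=\phi_0(0)$ as $(s,y)\to(0,0)$.

Let $P_yh(\xi,k)=\sum_\eta p_\eta(y)h(\eta,k-\xi\eta)$ be the transition operator with the position frozen at $y$. If $y\ne0$, then $q_s$ decays exponentially in $l$, by Lemma~\ref{lem:holder}. For $h$ of at most linear growth as $l\to\infty$, we may then rearrange sums to get
\begin{equation}\label{eq:test}
\sum_{\eta,l}r_s\,h=\sum_{\eta,l}q_s\,(h-e^{-s}P_yh).
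\end{equation}
For $h=l+\eta\mu(y)$, equation~\eqref{eq:T} gives $P_yh=h-\mu(y)^2$. Hence $\mu(y)^2\bar q_0(y)=\phi_0(y)$. The omitted levels $l\le2$ are entered by uniform steps from levels $l\le3$, so they add only a bounded term to the density of $\pi=\pi P$. This proves that $\mu(y)^2\rho(y)\to\phi$ as $y\to0$.

\smallskip
\emph{Step 2: the limit $\phi$ is positive.} Let $Q(l)=\sum_\eta q_0(0,\eta,l)$. Since $p_\eta(0)=1/2$,
\[
\sum_\eta r_0(0,\eta,l)=Q(l)-\half\{Q(l-1)+Q(l+1)\}.
\]
By~\eqref{eq:res}, the differences $Q(l+1)-Q(l)$ converge exponentially fast. Their limit is zero, because $0\le Q(l)\le Cl^a$ with $a<1$. Summation by parts now yields
\[
\phi=\half\lim_{L\to\infty}\bigl[Q(L)-L\{Q(L+1)-Q(L)\}\bigr]=\half\lim_{L\to\infty}Q(L).
\]
Put $g_l=\inf\{G_0(y,\eta,l):|y|\le l^{-6},\ \eta=\pm1\}$, so that $Q(l)\ge g_l$ for $l\ge3$. By Lemma~\ref{lem:access} and invariance, $\pi$ dominates a positive multiple of Lebesgue measure on every compact interval at level zero, for either direction. A reversal carries this property from each level to the next. By~\eqref{eq:G}, every $g_l$ is thus positive.

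Now iterate $G_0=RG_0$ from a state on level $l+1$ with $|y|\le(l+1)^{-6}$. Stop each path when it first reaches level $l$, and discard the non-negative contribution of the paths that take more than $l^4$ steps. A retained path moves by at most $2l^4\delta_l$ in total. For large $l$ it therefore stays in $[-l^{-6},l^{-6}]$, where each factor $p_\xi$ is at least $\half(1-Cl^{-6})$. If all the factors were $1/2$, the level would perform a simple symmetric random walk. Such a walk fails to get below its starting point within $l^4$ steps with probability $O(l^{-2})$. Hence, for large $l$,
\[
g_{l+1}\ge(1-Cl^{-6})^{l^4}(1-Cl^{-2})\,g_l\ge(1-C'l^{-2})\,g_l.
\]
It follows that $\inf_lg_l>0$, and so $\phi>0$.

\smallskip
\emph{Step 3: the Laplace transform.} Fix $y\ne0$ and a small $s>0$, and write $\mu=\mu(y)$. For $\Psi(\eta,l)=e^{-\gamma l}(1+v\eta)$ we have
\[
P_y\Psi(\eta,l)=e^{-\gamma l}\{(1-v\mu)\cosh\gamma+\eta(v-\mu)\sinh\gamma\}.
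\]
Thus $P_y\Psi=e^s\Psi$ provided that
\[
v=-\frac{\mu\sinh\gamma}{e^s-\sinh\gamma},\qquad
\Bigl(1+\frac{\mu^2\sinh\gamma}{e^s-\sinh\gamma}\Bigr)\cosh\gamma=e^s.
\]
By the intermediate value theorem, the second equation has a root with $0<\gamma\le\operatorname{arcosh}(e^s)=O(\sqrt s)$. Expanding it gives $\gamma^2/2+\mu^2\gamma=s\{1+O(\sqrt s)\}$. So, uniformly in $y$ and in $l\ge2$,
\[
\gamma=\bigl(\sqrt{\mu^4+2s}-\mu^2\bigr)\{1+O(\sqrt s)\},\qquad
1-\Psi(\eta,l)=\gamma\{l+\eta\mu+O(l^2\sqrt s)\}.
\]
Take $h=1-\Psi$ in~\eqref{eq:test}. Then $h-e^{-s}P_yh=1-e^{-s}$, and~\eqref{eq:res} gives
\begin{equation}\label{eq:key}
(1-e^{-s})\,\bar q_s(y)=\bigl(\sqrt{\mu(y)^4+2s}-\mu(y)^2\bigr)\{\phi_s(y)+O(\sqrt s)\}.
\end{equation}
The sets $\{|x|>1\}$ and $\{k\le2\}$ have finite $\pi$-measure, so
\[
1-\E e^{-s\tau}=(1-e^{-s})\int_{-1}^1\bar q_s(y)\,\dd y+O(s).
\]
Substitute $y=s^{1/4}w/\kappa$. After division by $\sqrt s$, the right hand side of~\eqref{eq:key} converges to $\phi(\sqrt{w^4+2}-w^2)$. It is bounded by $C\min(1,w^{-2})$, since $|\mu(y)|\ge c|y|$ on $[-1,1]$. Dominated convergence proves~\eqref{eq:laplace}.
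\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lamn}}
\begin{proof}
\emph{The expansion.} By Lemma~\ref{lem:drift}, \eqref{eq:ratio} and~\eqref{eq:stable}, we have $\sum_{i\le n}(x_i^2\wedge1)=O_p(n^{3/4})$. Since $\max_{i\le n}|x_i|=O_p(\log n)$, the bound on $\sum|x_i|^3$ follows. For $t>0$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\le n}|x_i|\le(nN_n)^{1/2}\bigl\{\pi(x^2\ind\{|x|\le t\})+o_p(1)\bigr\}^{1/2}+O_p(n^{3/4}\log n).
\]
The $\pi$-integral tends to zero with $t$, so $\sum_{i\le n}|x_i|=o_p(n^{7/8})$.

Expand $A_n(h)$ to second order. On bounded sets of $h$, the remainder is $O(n^{-1/2}+n^{-9/8}\sum|x_i|^3)=o_p(1)$. Since $|\ddot\ell_i|\le C$ and $|\ddot\ell_i+\omega_0|\le C|x_i|$,
\[
n^{-1}\sum_{i\le n}\ddot\ell_i\to_p-\omega_0,\qquad n^{-7/8}\sum_{i\le n}x_i\ddot\ell_i\to_p0.
\]
The variable $-\ddot\ell_i$ is non-negative, with conditional mean $\omega(\beta x_i)$ given $x_i$. Thus $x_i^2\{\ddot\ell_i+\omega(\beta x_i)\}$ is a $\pi$-integrable function of $M_i$ with integral zero. By~\eqref{eq:ratio}, $n^{-3/4}\sum x_i^2\ddot\ell_i=-I_n+o_p(1)$. This proves the expansion.

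\smallskip
\emph{The slope score.} Within a cycle, the partial sums of $x_i\dot\ell_i$ form a martingale with total variance $\pi(x^2\omega(\beta x))=\sigma^2C_\tau$. Its terminal values in successive cycles are therefore i.i.d.\ and centred, with this variance. By Doob's inequality its maximum is square integrable. The largest such maximum over $O(n^{3/4})$ cycles is $o_p(n^{3/8})$, so the incomplete last cycle is negligible, as are the trials before the first cycle.

Sum the pairs of terminal value and length over the first $\lfloor tn^{3/4}\rfloor$ cycles, and divide the coordinates by $n^{3/8}$ and $n$. By Donsker's theorem and~\eqref{eq:stable}, the coordinates converge to $\sigma\mathcal B(C_\tau t)$ and $\mathcal S(C_\tau t)$, where $\mathcal B$ is a standard Brownian motion. Any joint subsequential limit is a L\'evy process with one continuous coordinate and one pure jump coordinate. By the L\'evy--It\^o decomposition, these are independent. As $\mathcal S$ is strictly increasing and $\mathcal B$ is continuous, we may evaluate at the time when the second coordinate first exceeds $1$. Together with~\eqref{eq:ratio}, this gives
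\begin{equation}\label{eq:Gamma}
\Gamma_n:=(S_{n,2},I_n)\to_d\Gamma:=(\sigma\sqrt W\zeta_2,\ \sigma^2W).
\end{equation}

\smallskip
\emph{The intercept score.} The $\dot\ell_i$ have bounded conditional fourth moments, and the average of their conditional variances tends to $\omega_0$. The martingale central limit theorem gives $S_{n,1}\to_d\mathrm N(0,\omega_0)$. It remains to prove asymptotic independence of $S_{n,1}$ and $\Gamma_n$, for which we use the translation invariance of the design.

Fix $h_1$ and put $\Delta_n=h_1/(\beta\sqrt n)$. By the expansion, the laws under $\theta_n(h_1,0)$ are contiguous to those under $\theta$. Under $\theta_n(h_1,0)$, the triples $(x_i+\Delta_n,\xi_i,K_i)$ form the same Markov chain as before, with its initial position shifted by $\Delta_n$. The first step has a density, so this shift changes the law of the chain from the second trial onwards by $o(1)$ in total variation. Let $\Gamma_n'$ be $\Gamma_n$ computed with $x_i+\Delta_n$ in place of $x_i$ throughout. By~\eqref{eq:Gamma}, $\Gamma_n'\to_d\Gamma$ under $\theta_n(h_1,0)$.

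Under $\theta$, the first coordinates of $\Gamma_n'$ and $\Gamma_n$ differ by at most
\[
n^{-3/8}|\Delta_n|\Bigl\{\Bigl|\sum_{i\le n}\dot\ell_i\Bigr|+C\sum_{i\le n}(|x_i|+|\Delta_n|)\Bigr\}=o_p(1).
\]
The second coordinates differ by $O(n^{1/4}|\Delta_n|)=o(1)$. By contiguity, $\Gamma_n\to_d\Gamma$ under $\theta_n(h_1,0)$ as well.

Let $(S,\Gamma)$ be any joint subsequential limit of $(S_{n,1},\Gamma_n)$ under $\theta$. Le~Cam's third lemma now gives
\[
\E\{e^{h_1S-\omega_0h_1^2/2}f(\Gamma)\}=\E f(\Gamma)
\]
for every $h_1$ and every bounded continuous $f$. Hence $S$ is $\mathrm N(0,\omega_0)$ conditionally on $\Gamma$, which completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:unbalanced}(ii)}
\begin{proof}
Here $b>0$. We first show that, for every $\theta$,
\begin{equation}\label{eq:stuck}
\prob_\theta\Bigl(\sum_{i\ge1}i\,d_i<\infty\Bigr)>0.
\end{equation}
By~\eqref{eq:driftV}, there are $t>0$ and $k_0$ such that $PV-V\ge b/2$ in the region $\{|x|\le2t,\ k\ge k_0\}$. Lemma~\ref{lem:access}, followed by a run of reversals, shows that states with $|x|\le t$ and arbitrarily large level $k$ are reached with positive probability.

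Start from such a state. The martingale part of $V$ has bounded increments. If $k$ is large, Azuma's inequality and a union bound show that, with probability at least $1/2$, it exceeds $-k/4-bj/4$ after $j$ steps for every $j$. On this event the level after $j$ steps is at least $k/2+bj/4$, up to and including the exit time from the region. The total displacement until then is at most $2\sum_{j\ge0}\delta_{k/2+bj/4}$, which is less than $t$ for large $k$. So the chain never exits, the steps decay geometrically, and~\eqref{eq:stuck} follows.

Suppose now that $\widetilde\beta_n$ is consistent on an open set. Choose concentric closed balls $\Theta_1\subset\Theta_2$ of different positive radii inside it. Put $E_n=\{\sum_{i\le n}i\,d_i\le B\}$. By~\eqref{eq:stuck}, we can choose $B$ so that
\[
\inf_n\int_{\Theta_1}\prob_\theta(E_n)\,\dd\theta>0.
\]
On $E_n$ we have $\max_{i\le n}|X_i|\le|X_1|+2B$ and $\sum_{i\le n}|X_i-X_n|\le2B$.

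For fixed data in $E_n$, consider the translation $\theta\mapsto\theta+u(-X_n,1)^\top$. If $u>0$ is a sufficiently small constant, it maps $\Theta_1$ into $\Theta_2$. It raises the slope by $u$ and changes the $i$th linear predictor by $u(X_i-X_n)$. It therefore changes the log-likelihood by at most a constant independent of $n$. Fubini's theorem and this change of variable give
\[
\int_{\Theta_2}\prob_\theta(|\widetilde\beta_n-\beta|\ge u/2)\,\dd\theta
\ \ge\ c\int_{\Theta_1}\prob_\theta(E_n,\ |\widetilde\beta_n-\beta|<u/2)\,\dd\theta.
\]
By consistency and dominated convergence, the left hand side tends to zero while the right hand side has a positive lower limit. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Chazan et~al.(1975)]{czz} D.~Chazan, M.~Zakai and J.~Ziv. Improved lower bounds on signal parameter estimation. \emph{IEEE Transactions on Information Theory}, 21:90--93, 1975.

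\bibitem[Christensen et~al.(2023)]{csh} D.~Christensen, E.~A. Stoltenberg and N.~L. Hjort. Asymptotic properties of adaptive designs through differentiability in quadratic mean. arXiv:2312.13387, 2023.

\bibitem[Darling and Kac(1957)]{darling} D.~A. Darling and M.~Kac. On occupation times for Markoff processes. \emph{Transactions of the American Mathematical Society}, 84:444--458, 1957.

\bibitem[Dixon and Mood(1948)]{dixon} W.~J. Dixon and A.~M. Mood. A method for obtaining and analyzing sensitivity data. \emph{Journal of the American Statistical Association}, 43:109--126, 1948.

\bibitem[Hjort and Pollard(1993)]{hjort} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

\bibitem[H\"opfner et~al.(1990)]{hjl} R.~H\"opfner, J.~Jacod and L.~Ladelli. Local asymptotic normality and mixed normality for Markov statistical models. \emph{Probability Theory and Related Fields}, 86:105--129, 1990.

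\bibitem[H\"opfner and L\"ocherbach(2003)]{hl} R.~H\"opfner and E.~L\"ocherbach. Limit theorems for null recurrent Markov processes. \emph{Memoirs of the American Mathematical Society}, 161(768), 2003.

\bibitem[Jayant(1970)]{jayant} N.~S. Jayant. Adaptive delta modulation with a one-bit memory. \emph{Bell System Technical Journal}, 49:321--342, 1970.

\bibitem[Jeganathan(1982)]{jeganathan} P.~Jeganathan. On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. \emph{Sankhy\=a, Series A}, 44:173--212, 1982.

\bibitem[Kesten(1958)]{kesten} H.~Kesten. Accelerated stochastic approximation. \emph{Annals of Mathematical Statistics}, 29:41--59, 1958.

\bibitem[Lai and Wei(1982)]{laiwei} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166, 1982.

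\bibitem[Lamperti(1960)]{lamperti} J.~Lamperti. Criteria for the recurrence or transience of stochastic process.~I. \emph{Journal of Mathematical Analysis and Applications}, 1:314--330, 1960.

\bibitem[Meyn and Tweedie(1993)]{meyn} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem[Plakhov and Cruz(2005)]{plakhov} A.~Plakhov and P.~Cruz. A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434, 2005.

\bibitem[Shen et~al.(2026)]{shen} Z.~Shen, H.~Zenati, N.~Kallus, A.~Gretton, K.~Khamaru and A.~Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.

\bibitem[Taylor and Creelman(1967)]{pest} M.~M. Taylor and C.~D. Creelman. PEST: Efficient estimates on probability functions. \emph{Journal of the Acoustical Society of America}, 41:782--787, 1967.

\bibitem[van~der Vaart(1998)]{vdv} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
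\end{thebibliography}

\end{document}
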